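# A Quantile Proof of the Optimal Control of Directional Missed Discovery Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a production process shifts, missing an upward shift in a data stream may be more costly than missing a downward one. He, Kang, Xiang and Qiu (2024) gave an oracle procedure that holds the two directional missed discovery rates at prescribed levels and minimizes the expected number of false discoveries. Its Lagrange multipliers are the limit of an iterative algorithm. We give a short proof of their optimality theorem, including the convergence of the algorithm. Each update is a quantile of a ratio of posterior scores, and one scaling inequality shows that the iterates increase to a fixed point. We use their strict feasibility condition and require that score ties have probability zero at the limit. The theorem is false without some condition on ties. Their restriction on the sum of the two levels is not needed. We also deduce asymptotic optimality of the data-driven procedure in a normal hidden Markov model with positive transition probabilities, assuming consistent estimates and uniform strict feasibility.

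*Keywords:* fault classification, fixed point, large-scale testing, Neyman–Pearson lemma, post-signal diagnostics, quantile.

## 1 Introduction

A production line may be watched by thousands of sensors, each producing a data stream. Once a control chart signals, engineers must decide which streams are still in control (IC), which are out of control (OC), and in which direction the latter have moved. Li et al. (2020), Xiang et al. (2021) and He et al. (2023) treated this task as multiple testing with a bound on the overall proportion of missed OC streams. He et al. (2024) placed separate bounds on the two directions. Their main result, Theorem 1 together with Proposition 1 on which it rests, states that an iterative algorithm produces Lagrange multipliers whose decision rule meets both bounds exactly and has the fewest expected false discoveries.

Once the bounds are met exactly, optimality follows by the argument of Neyman and Pearson (1933). The work lies in showing that the algorithm finds such multipliers, and two approaches are relevant.

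The first is convex duality, which goes back to Dantzig and Wald (1951). See Tian and Feng (2021) and Chzhen et al. (2025) for multi-class versions. It shows that good multipliers exist, but does not by itself identify the limit of this algorithm.

The second studies the constraint functions. One shows that each is monotone in its own multiplier, oppositely monotone in the other, and jointly continuous. One then checks that every update solves a scalar equation, bounds the iterates, and passes to the limit in the equations. This is the pattern of the monotone coordinate methods in Rheinboldt (1970) and Mérigot and Thibert (2020). Xiang et al. (2019) constructed multipliers iteratively for a related classification problem, and He et al. (2024) base their result on the same two monotonicity properties. Their detailed proofs are in a supplementary file that was not available to us, so our comparison is with this general argument and the outline in their main text.

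In this article, we work with the update itself. It is a quantile, and quantiles preserve both order and scale. The resulting inequality, (8) below, replaces the monotonicity and continuity analysis of the constraint functions, and no equation needs to be solved at an intermediate step. Strict feasibility alone then gives convergence, even when the constraint functions are step functions. Ties matter only at the limit, where we assume that they have probability zero.

Two ingredients are borrowed. The ratio whose quantile we take is the one He et al. (2024) use to compute the sample version of their updates. Iterating a monotone, scalable map from zero is an idea from power control (Yates 1995), of which we need a non-strict variant. Our contribution is to combine them into a complete proof, which invokes no outside theorem.

Section 2 sets up the problem and states the results. Section 3 examines the condition on ties, and Section 4 closes with some remarks. The proofs are in the Appendix, where Subsections A.1 and A.2 contain the entire proof of the main theorem.

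## 2 Proposed Methodology

This section has three parts. Subsection 2.1 fixes the notation, Subsection 2.2 presents the main theorem, and Subsection 2.3 gives a consequence for estimated parameters.

### 2.1 Problem Formulation

There are $m$ streams with OC mean vector $\boldsymbol\mu$. The state of stream $i$ is $\theta_i=\operatorname{sign}(\mu_i)\in\{0,\pm1\}$. Let $\boldsymbol X$ denote the data and put $H_i^k=P(\theta_i=k\mid\boldsymbol X)$. The data may be the whole sample of $n$ OC observations. If the sample mean is sufficient, as He et al. (2024) take it to be, it gives the same $H_i^k$. Those authors model the states by a Markov chain, but until Subsection 2.3 we allow any joint distribution of $(\boldsymbol\theta,\boldsymbol X)$.

Let $J$ be uniform on $\{1,\ldots,m\}$ and independent of everything else. Write $H^k=H_J^k$ and $p_k=P(\theta_J=k)$. For any event $B$ determined by $(\boldsymbol X,J)$,

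$$
P(B,\ \theta_J=k)=\mathrm E\left[H^kI(B)\right]. \tag{1}
$$

For $k=\pm1$ we take $p_k>0$, so that the rates below are defined, and write $P_k=P(\cdot\mid\theta_J=k)$.

A decision rule is a measurable function $\boldsymbol d$ of $\boldsymbol X$ with values in $\{0,\pm1\}^m$. Its marginal missed discovery rates and expected number of false discoveries are

$$
\begin{aligned}
\mathrm{mMDR}_k(\boldsymbol d)&=\frac{\mathrm E\sum_i I(\theta_i=k,\ d_i\ne k)}{\mathrm E\sum_iI(\theta_i=k)}=P_k(d_J\ne k),\quad k=\pm1,\\
\mathrm{EFD}(\boldsymbol d)&=mP(\theta_J=0,\ d_J\neq0).
\end{aligned} \tag{2}
$$

For given $\alpha_{\pm1}\in(0,1)$, the problem is

$$
\min_{\boldsymbol d}\ \mathrm{EFD}(\boldsymbol d)\quad\text{subject to}\quad \mathrm{mMDR}_k(\boldsymbol d)\le\alpha_k,\quad k=\pm1. \tag{3}
$$

### 2.2 The Oracle Procedure

Let $\boldsymbol\lambda=(\lambda_1,\lambda_{-1})\in[0,\infty)^2$, and set $\lambda_0=1$ throughout. Inequalities and maxima of vectors are taken coordinatewise. The rule of He et al. (2024) selects a label with the largest score:

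$$
d_i^{\boldsymbol\lambda}\in\operatorname*{arg\,max}_{k\in\{0,\pm1\}}\lambda_kH_i^k. \tag{4}
$$

Ties are broken by any fixed order of the labels. Let $\tau(\boldsymbol\lambda)$ be the probability that $\max_k\lambda_kH^k$ is attained by more than one label. The constraint functions, averaged over the streams as (3) requires, are

$$
N_k(\boldsymbol\lambda)=\mathrm E\left\{\left[I(d_J^{\boldsymbol\lambda}\ne k)-\alpha_k\right]H^k\right\}=p_k\left\{\mathrm{mMDR}_k(\boldsymbol d^{\boldsymbol\lambda})-\alpha_k\right\},\quad k=\pm1. \tag{5}
$$

Their algorithm starts from $\boldsymbol\lambda^{(0)}=\boldsymbol0$ and sets

$$
\begin{aligned}
\lambda_1^{(t+1)}&=\sup\left\{x\ge\lambda_1^{(t)}:N_1\big(x,\lambda_{-1}^{(t)}\big)\ge0\right\},\\
\lambda_{-1}^{(t+1)}&=\sup\left\{x\ge\lambda_{-1}^{(t)}:N_{-1}\big(\lambda_1^{(t)},x\big)\ge0\right\}.
\end{aligned} \tag{6}
$$

If a set in (6) is empty, we leave that coordinate unchanged.

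By (1), $H^k>0$ almost surely under $P_k$. For $k=\pm1$ we may therefore define

$$
\eta_k(\boldsymbol\lambda)=\frac{\max_{l\ne k}\lambda_lH^l}{H^k},\qquad
Q_k(\boldsymbol\lambda)=\max\left\{x\ge0:P_k\big(\eta_k(\boldsymbol\lambda)\ge x\big)\ge\alpha_k\right\}. \tag{7}
$$

The last maximum exists because the tail probability is left-continuous, equals one at $x=0$, and tends to zero. Thus $\eta_k$ is the multiplier that label $k$ needs in order to match its best competitor, and $Q_k$ is its upper $\alpha_k$-quantile. Neither depends on $\lambda_k$. Write $\boldsymbol Q=(Q_1,Q_{-1})$.

If $c\ge1$ and $\boldsymbol\lambda\le c\boldsymbol\lambda'$, then $\lambda_l\le c\lambda_l'$ for all three labels, including $l=0$. Hence $\eta_k(\boldsymbol\lambda)\le c\,\eta_k(\boldsymbol\lambda')$, and taking quantiles gives

$$
\boldsymbol\lambda\le c\boldsymbol\lambda',\ \ c\ge1\quad\Longrightarrow\quad \boldsymbol Q(\boldsymbol\lambda)\le c\,\boldsymbol Q(\boldsymbol\lambda'). \tag{8}
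$$

The case $c=1$ makes the iterates increase, and letting $c\downarrow1$ identifies their limit.

**Proposition 1.** *Suppose that $N_1(\boldsymbol A)<0$ and $N_{-1}(\boldsymbol A)<0$ for some $\boldsymbol A\in(0,\infty)^2$. Then the iterates (6) increase to a limit $\boldsymbol\lambda^*\le\boldsymbol A$, and*

$$
|N_k(\boldsymbol\lambda^*)|\le\tau(\boldsymbol\lambda^*),\quad k=\pm1.
$$

When there are no ties at the limit, both constraints hold with equality, and we obtain the main theorem.

**Theorem 1.** *Suppose that the condition of Proposition 1 holds and that $\tau(\boldsymbol\lambda^*)=0$. Then*

1. *$\mathrm{mMDR}_k(\boldsymbol d^{\boldsymbol\lambda^*})=\alpha_k$ for $k=\pm1$;*
2. *$\mathrm{EFD}(\boldsymbol d^{\boldsymbol\lambda^*})\le\mathrm{EFD}(\boldsymbol d)$ for every rule $\boldsymbol d$ that satisfies the constraints in (3).*

The algorithm, the condition on $\boldsymbol A$ and both conclusions are those of He et al. (2024). The hypotheses differ in two respects. First, their assumption $\alpha_1+\alpha_{-1}\le1$ is dropped. Second, we make explicit a condition on ties that their statement does not list but cannot do without (Subsection 3.2). For positive multipliers, it says exactly that neither $N_k$ jumps in its own multiplier at the single point $\boldsymbol\lambda^*$ (Subsection A.2). It is automatic in the normal cases of Subsection 3.1.

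### 2.3 The Data-Driven Procedure

Because Proposition 1 allows ties, it also applies to empirical distributions. This gives a route to the asymptotic result that does not require the estimated multipliers to converge.

Consider the normal hidden Markov model, with $n$ fixed and $m\to\infty$. The states form a Markov chain with initial distribution $\boldsymbol\pi^0$ and transition matrix $\mathcal T$. Given the states, the sample means $X_i$ are independent with densities $f_{\theta_i}$. Here $f_0$ is the $N(0,1/n)$ density, and $f_1$ and $f_{-1}$ are its convolutions with densities on $(0,\infty)$ and $(-\infty,0)$, respectively.

Let $\widehat H_i^k$ be the posterior probabilities computed from an estimated initial distribution, an estimated transition matrix $\widehat{\mathcal T}$ and estimates $\widehat f_k\ge0$, under which the data have positive likelihood. The data-driven rule $\widehat{\boldsymbol d}$ uses $\widehat H_i^k$ in (4)–(6), with the expectation in (5) replaced by the average over $i$. If the algorithm has no finite limit, $\widehat{\boldsymbol d}$ may be defined arbitrarily.

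**Theorem 2.** *In this model, suppose that*

* *(a) every entry of $\mathcal T$ is positive;*
* *(b) $\widehat{\mathcal T}\to\mathcal T$ and $\widehat f_k(X_J)-f_k(X_J)\to0$ in probability, $k=0,\pm1$;*
* *(c) $\limsup_{m\to\infty}N_{\pm1}(\boldsymbol A)<0$ for some fixed $\boldsymbol A\in(0,\infty)^2$.*

*Then $\mathrm{mMDR}_k(\widehat{\boldsymbol d})\to\alpha_k$ for $k=\pm1$, and $\mathrm{EFD}(\widehat{\boldsymbol d})/\mathrm{EFD}(\boldsymbol d^{\boldsymbol\lambda^*})\to1$.*

These are the conclusions of Theorem 2 of He et al. (2024). Their regularity conditions appear only in their supplementary file, and we do not claim that (a)–(c) coincide with them. In particular, consistency of the estimates is assumed here.

## 3 Examples

We now look at the condition on ties in two settings, one where it always holds and one where it fails.

### 3.1 Normal Cases

Normal noise rules out ties whatever the dependence among the streams, provided that each stream has some chance of being IC.

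**Proposition 2.** *Suppose that $\boldsymbol X\mid\boldsymbol\mu\sim N(\boldsymbol\mu,\boldsymbol\Sigma/n)$ with $\boldsymbol\Sigma$ positive definite, and that $P(\theta_i=0)>0$ for every $i$. Then $\tau(\boldsymbol\lambda)=0$ for all $\boldsymbol\lambda\in[0,\infty)^2$.*

In these cases, Theorem 1 needs only the existence of $\boldsymbol A$.

### 3.2 Non-Normal Cases

Take $m=n=1$ and $\alpha_{\pm1}=0.1$, and let $\theta_1$ be uniform on $\{0,\pm1\}$. Let $X$ equal $\operatorname{sign}(\mu_1)$ with probability $0.98$ and each of the other two labels with probability $0.01$.

For every $a\ge1$, rule (4) with $\boldsymbol A=(a,a)$ returns $X$ whenever $X\ne0$, so both of its missed discovery rates are at most $0.02$. Thus $N_{\pm1}(\boldsymbol A)<0$ for arbitrarily large $\boldsymbol A$, and $\alpha_1+\alpha_{-1}\le1$. However, the rates of every decision rule belong to $\{0,0.01,0.02,0.98,0.99,1\}$, so no rule attains $0.1$. The condition on ties therefore cannot simply be deleted from Theorem 1.

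## 4 Concluding Remarks

Under strict feasibility and the absence of ties at the limit, the optimality of the oracle procedure reduces to inequality (8) and the Neyman–Pearson comparison. Neither step uses the fact that there are two OC states. Proposition 1 and Theorem 1 therefore hold, with the same proofs, for any finite number of fault types, each with its own level. The argument gives no rate of convergence for the algorithm. It also does not construct the randomized rules that exact control may require when ties occur at the limit.

## Appendix: Technical Proofs

### A.1 Proof of Proposition 1

*The update is a quantile.* Rule (4) selects label $k$ when $\eta_k(\boldsymbol\lambda)<\lambda_k$ and does not select it when $\eta_k(\boldsymbol\lambda)>\lambda_k$. This and the definition of $Q_k$ give, respectively,

$$
P_k\big(\eta_k(\boldsymbol\lambda)>\lambda_k\big)\ \le\ \mathrm{mMDR}_k(\boldsymbol d^{\boldsymbol\lambda})\ \le\ P_k\big(\eta_k(\boldsymbol\lambda)\ge\lambda_k\big), \tag{9}
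$$

$$
P_k\big(\eta_k(\boldsymbol\lambda)>Q_k(\boldsymbol\lambda)\big)\ \le\ \alpha_k\ \le\ P_k\big(\eta_k(\boldsymbol\lambda)\ge Q_k(\boldsymbol\lambda)\big). \tag{10}
$$

By (7) and (9), $N_k(\boldsymbol\lambda)\ge0$ if $\lambda_k<Q_k(\boldsymbol\lambda)$, and $N_k(\boldsymbol\lambda)<0$ if $\lambda_k>Q_k(\boldsymbol\lambda)$. Hence $\boldsymbol Q(\boldsymbol A)\le\boldsymbol A$. Since $Q_k$ does not depend on $\lambda_k$, it also follows that (6) reads $\boldsymbol\lambda^{(t+1)}=\max\{\boldsymbol\lambda^{(t)},\boldsymbol Q(\boldsymbol\lambda^{(t)})\}$.

*The iterates increase to a fixed point.* By (8) with $c=1$, the map $\boldsymbol Q$ preserves order. Applying it repeatedly to $\boldsymbol0\le\boldsymbol Q(\boldsymbol0)$ and $\boldsymbol0\le\boldsymbol A$ gives $\boldsymbol Q^t(\boldsymbol0)\le\boldsymbol Q^{t+1}(\boldsymbol0)\le\boldsymbol A$. So $\boldsymbol\lambda^{(t)}=\boldsymbol Q^t(\boldsymbol0)$, and this sequence increases to some $\boldsymbol\lambda^*\le\boldsymbol A$.

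Fix $c>1$. For large $t$ we have $\boldsymbol\lambda^{(t)}\le\boldsymbol\lambda^*\le c\boldsymbol\lambda^{(t)}$, also in any coordinate whose limit is zero. By (8),

$$
\boldsymbol\lambda^{(t+1)}\le\boldsymbol Q(\boldsymbol\lambda^*)\le c\,\boldsymbol\lambda^{(t+1)}.
$$

Letting $t\to\infty$ and then $c\downarrow1$ yields $\boldsymbol Q(\boldsymbol\lambda^*)=\boldsymbol\lambda^*$.

*The fixed point meets the constraints.* At $\boldsymbol\lambda^*$, (9) and (10) place $\mathrm{mMDR}_k(\boldsymbol d^{\boldsymbol\lambda^*})$ and $\alpha_k$ in the same interval. Its length is the $P_k$-probability of $\{\eta_k(\boldsymbol\lambda^*)=\lambda_k^*\}$, an event on which the largest score is tied. The length is thus at most $\tau(\boldsymbol\lambda^*)/p_k$, and (5) completes the proof. ∎

### A.2 Proof of Theorem 1

Write $\boldsymbol d^*=\boldsymbol d^{\boldsymbol\lambda^*}$. Part 1 follows from Proposition 1 and (5). For part 2, put $C_k(\boldsymbol d)=P(\theta_J=d_J=k)$. By (1) and (4),

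$$
\sum_{k=-1}^1\lambda_k^*C_k(\boldsymbol d)=\mathrm E\left[\lambda^*_{d_J}H^{d_J}\right]\le \mathrm E\left[\max_k\lambda^*_kH^k\right]=\sum_{k=-1}^1\lambda_k^*C_k(\boldsymbol d^*).
$$

If $\boldsymbol d$ satisfies the constraints, then $C_k(\boldsymbol d)\ge(1-\alpha_k)p_k=C_k(\boldsymbol d^*)$ for $k=\pm1$. Hence $C_0(\boldsymbol d)\le C_0(\boldsymbol d^*)$. This is part 2, because $\mathrm{EFD}=m(p_0-C_0)$. ∎

*Remark.* By (9) and (1), the jump of $N_k$ in its own multiplier has size $\mathrm E[H^kI(\text{label }k\text{ ties for the largest score})]$. With positive multipliers, every such tie involves a label $k=\pm1$ with $H^k>0$. Both jumps therefore vanish exactly when $\tau=0$, as stated after Theorem 1.

### A.3 Proof of Proposition 2

Fix $i$. Let $\phi$ be the $N(\boldsymbol0,\boldsymbol\Sigma/n)$ density, let $\nu_k(\cdot)=P(\boldsymbol\mu\in\cdot,\ \theta_i=k)$, and put $g_k=\phi*\nu_k$. Then $H_i^k$ is proportional to $g_k(\boldsymbol X)$, and $g_0>0$ everywhere. A tie for the largest score between labels $k\neq l$ requires $\lambda_kg_k(\boldsymbol X)=\lambda_lg_l(\boldsymbol X)>0$, so we may assume that $\lambda_k\nu_k\ne0$.

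The measures $\nu_k$ and $\nu_l$ are concentrated on disjoint sets, since $\theta_i=\operatorname{sign}(\mu_i)$. Thus $\sigma=\lambda_k\nu_k-\lambda_l\nu_l$ is a nonzero finite signed measure. The function $\phi*\sigma$ is real analytic. It is not identically zero, because the Fourier transform of $\phi$ never vanishes. Its zero set therefore has Lebesgue measure zero. Since $\boldsymbol X$ has a density, the tie has probability zero. ∎

### A.4 Proof of Theorem 2

Write $\boldsymbol H_i=(H_i^0,H_i^1,H_i^{-1})$. Let $G_m$ be the distribution of $\boldsymbol H_J$, and let $\widehat G_m$ be the empirical distribution of $\widehat{\boldsymbol H}_1,\ldots,\widehat{\boldsymbol H}_m$.

*Step 1: $G_m$ and $\widehat G_m$ have a common limit without ties.* This is the usual forgetting argument for hidden Markov models (cf. Le Gland and Mevel 2000; Sun and Cai 2009). For nonnegative vectors with a common nonempty support, let $\Delta(u,v)=\max_{k,l}\log\{u_kv_l/(u_lv_k)\}$, with $k,l$ in that support. Nonnegative diagonal matrices do not increase $\Delta$ as long as the images are nonzero, and $\|u-v\|_\infty\le\Delta(u,v)$ for probability vectors. A matrix with entries in $[\epsilon,1]$ maps any two nonzero nonnegative vectors to within distance $2\log(1/\epsilon)$. By the theorem of Birkhoff (1957), it also multiplies $\Delta$ by at most $\rho=(1-\epsilon)/(1+\epsilon)$.

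Let $2\epsilon$ be the smallest entry of $\mathcal T$, and let $D_j$ be the diagonal matrix with entries $f_k(X_j)$. Then $H_i^k\propto u_kf_k(X_i)v_k$, where

$$
u^T=(\boldsymbol\pi^0)^T(D_1\mathcal T)\cdots(D_{i-1}\mathcal T),\qquad v=(\mathcal TD_{i+1})\cdots(\mathcal TD_m)\boldsymbol1.
$$

Define $\boldsymbol H_{i,L}$ in the same way from

$$
u^T=\boldsymbol1^T\mathcal T(D_{i-L}\mathcal T)\cdots(D_{i-1}\mathcal T),\qquad v=(\mathcal TD_{i+1})\cdots(\mathcal TD_{i+L})\mathcal T\boldsymbol1.
$$

The facts above give

$$
\|\boldsymbol H_i-\boldsymbol H_{i,L}\|_\infty\le4\rho^L\log(1/\epsilon),\qquad L+1<i<m-L. \tag{11}
$$

With probability tending to one, all entries of $\widehat{\mathcal T}$ exceed $\epsilon$, and then (11) holds for the estimated quantities too.

For fixed $L$, $\boldsymbol H_{i,L}$ is a continuous function of $\mathcal T$ and of finitely many values $f_k(X_j)$, whose distributions are tight in $(0,\infty)$. By (b), $\widehat{\boldsymbol H}_{J,L}-\boldsymbol H_{J,L}\to0$ in probability; the indices excluded in (11) have probability $O(L/m)$. Letting $L\to\infty$ gives

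$$
\mathrm E\|\widehat{\boldsymbol H}_J-\boldsymbol H_J\|_\infty\to0. \tag{12}
$$

In the two-sided stationary version of the model, the same contraction shows that $\boldsymbol H_{0,L}$ converges uniformly as $L\to\infty$. The limit has coordinates proportional to $q_kf_k(X_0)$, where the $q_k>0$ depend only on $\{X_j,\ j\ne0\}$. Call its distribution $G_\infty$. Given these other observations, $X_0$ has a density. The argument of Subsection A.3, with weights $\lambda_kq_k$, shows that $G_\infty$ has no ties at any $\boldsymbol\lambda$.

By the ergodic theorem, the empirical distribution of the $\boldsymbol H_{i,L}$ converges almost surely to the stationary distribution of $\boldsymbol H_{0,L}$. This holds for every $\boldsymbol\pi^0$, since by (a) the law of the process is absolutely continuous with respect to the stationary law. With (11) and (12), we conclude that $G_m\to G_\infty$ weakly and that $\widehat G_m\to G_\infty$ weakly in probability. Put $\pi_k=\int h^k\,dG_\infty=\lim_m p_k>0$.

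*Step 2: the performance of the algorithm is continuous at $G_\infty$.* Any distribution $G$ on the probability simplex is the distribution of a posterior vector: observe $\boldsymbol h\sim G$ and draw the state with probabilities $\boldsymbol h$. Subsections A.1 and A.2 therefore apply to $G$. Write $\boldsymbol\lambda^*(G)$ for the limit of the algorithm, and put

$$
C_k(\boldsymbol\lambda,G)=\int h^kI\{d^{\boldsymbol\lambda}(\boldsymbol h)=k\}\,dG(\boldsymbol h).
$$

The choices $G=G_m$ and $G=\widehat G_m$ give the oracle and data-driven procedures.

The integrand is bounded, and it is continuous in $(\boldsymbol\lambda,\boldsymbol h)$ off the closed set of ties. Suppose that $\boldsymbol\lambda_j\to\boldsymbol\lambda$ and $F_j\to G_\infty$ weakly. The portmanteau theorem, applied to $\delta_{\boldsymbol\lambda_j}\otimes F_j$, shows that $C_k(\boldsymbol\lambda_j,F_j)\to C_k(\boldsymbol\lambda,G_\infty)$ and that the $F_j$-probability of a tie at $\boldsymbol\lambda_j$ tends to zero.

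Now take any $F_j\to G_\infty$. By (c) and this continuity, $N_{\pm1}(\boldsymbol A)<0$ under $G_\infty$, and hence under $F_j$ for large $j$. Proposition 1 then gives $\boldsymbol\lambda^*(F_j)\le\boldsymbol A$. It also shows that every limit point $\boldsymbol\lambda$ of this sequence satisfies

$$
C_k(\boldsymbol\lambda,G_\infty)=c_k:=(1-\alpha_k)\pi_k,\quad k=\pm1.
$$

By the comparison in Subsection A.2, every solution of these two equations is optimal for $G_\infty$. All solutions thus share one value $c_0$ of $C_0$. Moreover $c_0<\pi_0$, because $h^0>0$ almost surely and nonzero labels are selected with positive probability. It follows that $C_k(\boldsymbol\lambda^*(F_j),F_j)\to c_k$ for $k=0,\pm1$.

*Step 3: conclusion.* Since $\widehat{\boldsymbol d}$ is a function of the data, (1), (12), Step 2 and bounded convergence give

$$
P(\theta_J=\widehat d_J=k)=\mathrm E\left[\frac1m\sum_{i=1}^m\widehat H_i^kI(\widehat d_i=k)\right]+o(1)\to c_k,\quad k=0,\pm1.
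$$

Hence $\mathrm{mMDR}_k(\widehat{\boldsymbol d})\to\alpha_k$ and $\mathrm{EFD}(\widehat{\boldsymbol d})/m\to\pi_0-c_0>0$. Step 2 applied to $G_m$ gives the same limit for $\mathrm{EFD}(\boldsymbol d^{\boldsymbol\lambda^*})/m$. ∎

## References

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85(1):219–227.

Chzhen, E., Hebiri, M., and Taturyan, G. (2025). Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246.

Dantzig, G. B. and Wald, A. (1951). On the fundamental lemma of Neyman and Pearson. *The Annals of Mathematical Statistics*, 22(1):87–93.

He, Y., Kang, Y., Tsung, F., and Xiang, D. (2023). Directional fault classification for correlated high-dimensional data streams using hidden Markov models. *Journal of Quality Technology*, 55(5):535–549.

He, Y., Kang, Y., Xiang, D., and Qiu, P. (2024). Simultaneous optimal control of directional missed discovery rates in data stream diagnosis. Manuscript dated March 10, 2024.

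Le Gland, F. and Mevel, L. (2000). Exponential forgetting and geometric ergodicity in hidden Markov models. *Mathematics of Control, Signals, and Systems*, 13(1):63–93.

Li, W., Xiang, D., Tsung, F., and Pu, X. (2020). A diagnostic procedure for high-dimensional data streams via missed discovery rate control. *Technometrics*, 62(1):84–100.

Mérigot, Q. and Thibert, B. (2020). Optimal transport: discretization and algorithms. arXiv:2003.00855.

Neyman, J. and Pearson, E. S. (1933). On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society of London, Series A*, 231:289–337.

Rheinboldt, W. C. (1970). On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. *Journal of Mathematical Analysis and Applications*, 32(2):274–307.

Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. *Journal of the Royal Statistical Society: Series B*, 71(2):393–424.

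Tian, Y. and Feng, Y. (2021). Neyman–Pearson multi-class classification via cost-sensitive learning. arXiv:2111.04597.

Xiang, D., Li, W., Tsung, F., Pu, X., and Kang, Y. (2021). Fault classification for high-dimensional data streams: A directional diagnostic framework based on multiple hypothesis testing. *Naval Research Logistics*, 68(7):973–987.

Xiang, D., Zhao, S. D., and Cai, T. T. (2019). Signal classification for the integrative analysis of multiple sequences of large-scale multiple tests. *Journal of the Royal Statistical Society: Series B*, 81(4):707–734.

Yates, R. D. (1995). A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications*, 13(7):1341–1347.
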